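# Inference Over Repeated Insertion Models by an Exchange Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

The Repeated Insertion Model (RIM) is a family of ranking distributions that includes the Mallows model. Kenig, Ilijasić, Ping, Kimelfeld, and Stoyanovich showed that the probability of a partial order in a RIM over $m$ items can be computed in time $O(m^{\mathsf{cw}+2})$, where $\mathsf{cw}$ is the cover width. We give a short, self-contained proof of this theorem. The algorithm is exhaustive search with a cache. Its correctness rests on one exchange lemma, proved by applying the same insertions to two rankings. The bound holds for every RIM and every partial order, with an absolute constant.

## Introduction

Preference data is often incomplete: a voter or a customer compares some pairs of alternatives and says nothing about the others. Under a statistical model of rankings, the likelihood of such data is the probability that a random ranking extends a given partially ordered set (poset). Even for the uniform distribution, computing it amounts to counting linear extensions, which is #P-complete (Brightwell and Winkler 1991).

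For the Repeated Insertion Model (Doignon, Pekeč, and Regenwetter 2004), Kenig et al. (2018) identified a parameter that controls this difficulty, the *cover width* $\mathsf{cw}$. Their main result (their Theorem 2) is an exact algorithm, RIMDP, that runs in time $O(m^{\mathsf{cw}+2})$. It propagates probability forward through *placements*, which assign positions to a few of the items inserted so far. Its correctness statement (their Theorem 1) is a two-part invariant: the placements generated are those that extend to a ranking compatible with the poset, and each carries the total probability of these extensions. The induction is deferred to an appendix that is absent from the proceedings version, and that we have not seen.

Related algorithms follow the same forward pattern. Felsner and Manneville (2013) count the linear extensions of N-free orders by inserting elements and tracking a few positions. Ping, Stoyanovich, and Kimelfeld (2020) track extreme positions to evaluate queries over RIM, and their Theorem 4.1 writes out an induction of this kind.

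**Contributions.** We prove the theorem of Kenig et al. without any transition rule or invariant on placements. Our recursion works on actual rankings and asks for the probability that the *remaining* insertions succeed. Positions of selected items serve only as a cache key. Hence we never need to determine which placements can occur, test whether a placement extends to a compatible ranking, show that one placement determines the next, or sum over the rankings that a placement represents. All that remains is to show that equal keys give equal answers (Lemma 1). In a separate section, which the main proof does not use, we also derive the RIMDP invariant from this lemma.

The choice of positions in the key is due to Kenig et al. The interval of admissible insertion positions appears in the sampler of Lu and Boutilier (2014). Checking only cover relations is standard in counting linear extensions (e.g., Kangas et al. 2016). Identifying prefixes that have the same successful continuations is the idea of Nerode (1958), and caching a recursion is memoization (Michie 1968).

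## Preliminaries

**Orders and rankings.** Let $\succ$ be an irreflexive and transitive relation on $A=\{\sigma_1,\ldots,\sigma_m\}$. An item $c$ is *between* $a$ and $b$ if $a\succ c\succ b$ or $b\succ c\succ a$. A pair $a\succ b$ is a *cover pair* if no item is between $a$ and $b$.

Write $A^i=\{\sigma_1,\ldots,\sigma_i\}$. A *ranking* of $A^i$ is a bijection $\tau\colon A^i\to\{1,\ldots,i\}$, and $i$ is its *length*. It is *compatible* if $\tau(a)<\tau(b)$ for all $a\succ b$ in $A^i$. Every relation $a\succ b$ follows from a chain of cover pairs, so a ranking of $A$ is compatible as soon as it orders every cover pair correctly.

**The Repeated Insertion Model.** Inserting $\sigma_{i+1}$ at position $j\in\{1,\ldots,i+1\}$ turns a ranking $\tau$ of $A^i$ into the ranking $\tau_{+j}$ of $A^{i+1}$ given by

$$
\tau_{+j}(\sigma_{i+1})=j,\qquad \tau_{+j}(a)=\tau(a)+\mathbf{1}[\tau(a)\ge j]\quad(a\in A^i). \tag{1}
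$$

Insertion preserves the relative order of the earlier items. The model $\mathsf{RIM}(\boldsymbol\sigma,\Pi)$, with $\boldsymbol\sigma=\langle\sigma_1,\ldots,\sigma_m\rangle$, inserts $\sigma_1,\ldots,\sigma_m$ in turn into the empty ranking. The positions are chosen independently, and $\sigma_i$ is inserted at $j$ with probability $\Pi(i,j)$.

**Inference over RIM.** The task is to compute $\Pr(\succ\mid\boldsymbol\sigma,\Pi)$, the probability that the final ranking is compatible. Arithmetic operations and array accesses have unit cost. The relation $\succ$ is stored as a matrix, and a ranking as an array of positions.

## Exact Inference by Memoized Search

We first recall the parameter, then prove the exchange lemma, and then give the algorithm.

**Definition 1** (Cover width; Kenig et al. 2018)**.** *Let $D^i$ be the set of items $a\in A^i$ that are comparable to some $b\notin A^i$ with no item of $A^i$ between $a$ and $b$. The cover width is $\mathsf{cw}(\boldsymbol\sigma)=\max_i|D^i|$.*

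In particular, if exactly one item of a cover pair lies in $A^i$, then that item lies in $D^i$.

For a ranking $\tau$ of $A^i$, let $F(\tau)$ be the probability that the insertion process, continued from $\tau$, ends in a compatible ranking. We seek the value of $F$ at the empty ranking. Define $\mathrm{key}(\tau)=(i,\tau|_{D^i})$.

**Example 1.** *Let $m=4$, with the two relations $\sigma_1\succ\sigma_2$ and $\sigma_1\succ\sigma_4$. Then $D^3=\{\sigma_1\}$, so the compatible rankings $\langle\sigma_1,\sigma_2,\sigma_3\rangle$ and $\langle\sigma_1,\sigma_3,\sigma_2\rangle$ share a key. Each stays compatible unless $\sigma_4$ is inserted at position 1, so both have $F=1-\Pi(4,1)$.*

**Lemma 1** (Exchange)**.** *Let $\tau$ and $\tau'$ be compatible rankings of $A^i$ with the same key. Complete them to rankings $\rho$ and $\rho'$ of $A$ using the same sequence of insertion positions. Then $\rho$ is compatible if and only if $\rho'$ is. Consequently, $F(\tau)=F(\tau')$.*

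*Proof.* By (1), an item that has the same position in both rankings still does after a common insertion. Hence $\rho$ and $\rho'$ agree on $D^i\cup(A\setminus A^i)$. Suppose that $\rho$ is compatible, and consider a cover pair.

- If both items lie in $A^i$, then $\rho'$ orders them as $\tau'$ does.
- Otherwise both lie in $D^i\cup(A\setminus A^i)$, and $\rho'$ orders them as $\rho$ does.

In either case the order is correct, so $\rho'$ is compatible. The converse is symmetric. Finally, a sequence of insertion positions has the same probability from $\tau$ as from $\tau'$. ∎

Now let $\tau$ be a compatible ranking of $A^i$. If $i=m$, then $F(\tau)=1$. Otherwise, $\tau_{+j}$ is compatible exactly when $\ell<j\le r$, where

$$
\begin{aligned}
\ell&=\max\bigl(\{0\}\cup\{\tau(a): a\in A^i,\ a\succ\sigma_{i+1}\}\bigr),\\
r&=\min\bigl(\{i+1\}\cup\{\tau(a): a\in A^i,\ \sigma_{i+1}\succ a\}\bigr).
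\end{aligned}\tag{2}
$$

Later insertions cannot repair a violation, so conditioning on the next position gives

$$
F(\tau)=\sum_{j=\ell+1}^{r}\Pi(i+1,j)\,F(\tau_{+j}). \tag{3}
$$

Figure 1 evaluates (3) recursively, with an initially empty cache $T$.

```
Algorithm Eval(τ)        // τ is a compatible ranking of A^i
1: if i = m then return 1
2: compute ℓ and r by (2);  s := 0
3: for j = ℓ+1, ..., r do
4:     κ := key(τ_{+j})
5:     if T[κ] is empty then T[κ] := Eval(τ_{+j})
6:     s := s + Π(i+1, j) × T[κ]
7: return s
```

Figure 1: Exhaustive search with a cache.

**Theorem 1** (Kenig et al. 2018, Theorem 2)**.** *For every $\mathsf{RIM}(\boldsymbol\sigma,\Pi)$ over $m$ items and every poset $\succ$, the probability $\Pr(\succ\mid\boldsymbol\sigma,\Pi)$ is computable in $O(m^{\mathsf{cw}(\boldsymbol\sigma)+2})$ time. The implied constant is absolute.*

*Proof.* If $\succ$ is empty, return 1. Otherwise there is a cover pair, so $w=\mathsf{cw}(\boldsymbol\sigma)\ge1$. Run Eval on the empty ranking. Every argument of Eval is compatible, so by Lemma 1 a cached value is correct wherever it is reused. By (3), the output is the required probability.

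Recursive calls have strictly longer arguments, so a cell of $T$ is filled before its key is met again. Thus there is at most one call per key, and at most $i^w$ calls on rankings of length $i\ge1$. Store $T$ as one array of $i^{|D^i|}$ cells for each such length.

In line 4, the key and its address are computed from $\tau$ and $j$ by (1) in $O(w)$ time. The ranking $\tau_{+j}$ itself is written out only when Eval is called on it. A call of length $i\ge 1$ therefore costs $O(wi)$, including the writing of its own argument and excluding its recursive calls. There is one call of length $0$ and, as $D^m=\emptyset$, at most one of length $m$. The other calls have total cost of order at most

$$
\sum_{i=1}^{m-1}w\,i^{w+1}\;\le\; w\int_0^m x^{w+1}\,dx\;\le\; m^{w+2}.
$$

It remains to account for preprocessing. For each comparable pair $\sigma_h,\sigma_k$ with $h<k$, let $t$ be the least of $k$ and the indices of the items between them. This pair puts $\sigma_h$ in $D^i$ exactly for $h\le i<t$, so all the sets $D^i$ are found in $O(m^3)$ time. Initializing $T$ takes $O(m^{w+1})$ time. Both costs are within the bound, as $w\ge1$. ∎

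## The Invariant of RIMDP

The proof of the main theorem is complete. We now show that Lemma 1 also gives the correctness statement for the original algorithm.

RIMDP keeps, at time $i$, a set of placements $\upsilon\colon D^i\to\{1,\ldots,i\}$ with weights $q[\upsilon,i]$. We start it at time $0$ with the empty placement of weight 1. For each placement $\upsilon$ kept at time $i$ and each $j\le i+1$, it forms the map $\upsilon_{+j}$ on $D^i\cup\{\sigma_{i+1}\}$ by rule (1). It *accepts* $(\upsilon,j)$ if some compatible ranking of $A^{i+1}$ extends $\upsilon_{+j}$. In that case it keeps the restriction $\upsilon'$ of $\upsilon_{+j}$ to $D^{i+1}$, and adds $q[\upsilon,i]\,\Pi(i+1,j)$ to $q[\upsilon',i+1]$, which is initially zero. The restriction is defined because an item $b$ that witnesses $a\in D^{i+1}$, for $a\in A^i$, also witnesses $a\in D^i$.

Let $C_i(\upsilon)$ be the set of compatible rankings of $A^i$ that extend $\upsilon$.

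**Corollary 1** (Kenig et al. 2018, Theorem 1)**.** *RIMDP keeps $\upsilon$ at time $i$ if and only if $C_i(\upsilon)\ne\emptyset$. In that case, $q[\upsilon,i]$ is the probability that the first $i$ insertions produce a ranking in $C_i(\upsilon)$.*

*Proof.* Both claims hold at time $0$. Assume them at time $i$. For a kept placement $\upsilon$ and a position $j$, consider the nonempty set

$$
B(\upsilon,j)=\{\tau_{+j}:\tau\in C_i(\upsilon)\},
$$

which has probability $q[\upsilon,i]\,\Pi(i+1,j)$. Deleting $\sigma_{i+1}$ shows that each compatible ranking of $A^{i+1}$ lies in exactly one of these sets, and that it lies in $B(\upsilon,j)$ precisely when it extends $\upsilon_{+j}$.

Apply Lemma 1 to the poset induced on $A^{i+1}$, whose own $i$th set in Definition 1 is contained in $D^i$. It shows that either all rankings in $B(\upsilon,j)$ are compatible or none is. The first case is therefore the one in which $(\upsilon,j)$ is accepted. Hence $C_{i+1}(\upsilon')$ is the disjoint union of the sets $B(\upsilon,j)$ over the accepted pairs that produce $\upsilon'$, which gives both claims at time $i+1$. ∎

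## Conclusions and Future Work

The cover-width bound for inference over RIM follows from one fact: compatible rankings that agree on $D^i$ have the same successful continuations. This fact does not involve $\Pi$. For example, replacing the sum in (3) by a maximum computes the probability of a most likely compatible ranking within the same time.

Felsner and Manneville save one factor of the number of elements in their setting by a short additional observation. It would be interesting to find an equally short argument that lowers the exponent in Theorem 1.

## References

Brightwell, G., and Winkler, P. 1991. Counting linear extensions. *Order* 8(3):225–242.

Doignon, J.-P.; Pekeč, A.; and Regenwetter, M. 2004. The repeated insertion model for rankings: Missing link between two subset choice models. *Psychometrika* 69(1):33–54.

Felsner, S., and Manneville, T. 2013. Linear extensions of N-free orders. arXiv:1311.1612.

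Kangas, K.; Hankala, T.; Niinimäki, T.; and Koivisto, M. 2016. Counting linear extensions of sparse posets. In *IJCAI*, 603–609.

Kenig, B.; Ilijasić, L.; Ping, H.; Kimelfeld, B.; and Stoyanovich, J. 2018. Probabilistic inference over repeated insertion models. In *AAAI*.

Lu, T., and Boutilier, C. 2014. Effective sampling and learning for Mallows models with pairwise-preference data. *Journal of Machine Learning Research* 15:3963–4009.

Michie, D. 1968. "Memo" functions and machine learning. *Nature* 218:19–22.

Nerode, A. 1958. Linear automaton transformations. *Proceedings of the American Mathematical Society* 9(4):541–544.

Ping, H.; Stoyanovich, J.; and Kimelfeld, B. 2020. Supporting hard queries over probabilistic preferences. arXiv:2003.06984.
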